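\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\title{A Linear Test for Exact Controllability of Smooth Driftless Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi showed that a spectral gap for the sub-Laplacian of a driftless control system implies approximate controllability. We obtain exact controllability from the same operator, for smooth vector fields and with no assumption on their Lie brackets. If the gap on a bounded connected domain exceeds a threshold, then any two points of the domain are joined by a trajectory lying in a prescribed neighborhood of its closure. The threshold depends only on the dimension $d$ and on the $C^d$ norm of the vector fields, cut off to that neighborhood. More generally, it suffices that for one $p\geq 2$ the inverse of the sub-Laplacian on zero mean $L^p$ functions has norm below a corresponding multiple of $p$. On a compact connected manifold without boundary this condition is also necessary. An example shows that a positive gap alone is not enough.

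The main tool is a bound on the metric entropy of reachable sets. For smooth vector fields with bounded derivatives, the covering numbers of the reachable set, measured in the dimension of its orbit, grow at most exponentially with time.
\end{abstract}

\section{Introduction}

Let $g_1,\dots,g_m$ be smooth vector fields on an open set $U\subseteq\Rd$, and write $g_u=\sum_i u_ig_i$ for $u\in\R^m$. We consider the system
\begin{equation}\label{eq:sys}
\dot\gamma(t)=\sum_{i=1}^m u_i(t)g_i(\gamma(t)).
\end{equation}
It is {\it exactly controllable} in $U$ if for all $x,y\in U$ some control $u\in L^2(0,1;\R^m)$ produces a trajectory in $U$ with $\gamma(0)=x$ and $\gamma(1)=y$. By a {\it domain} we mean a nonempty, bounded, connected open set. On a domain $\Omega$ with $\bar\Omega\subset U$, the operators $X_i=g_i\cdot\nabla$ define the sub-Laplacian
\[
\Delta_H=-\sum_{i=1}^m X_i^*X_i ,
\]
taken with Neumann boundary conditions (see Section \ref{sec:not}). Let $L^p_\perp(\Omega)$ be the space of functions in $L^p(\Omega)$ with zero mean. Building on the nonholonomic Moser theorem of Khesin and Lee \cite{KL}, Elamvazhuthi \cite{E} proposed $\Delta_H$ as a linear test for controllability. See also \cite[Chapter 8]{E2}.

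\begin{theorem}\label{thm:old}
\textbf{(\cite{E} A spectral gap gives approximate controllability)}
If $\Delta_H$ has a bounded inverse on $L^2_\perp(\Omega)$, then each open ball centered in $\Omega$ can be reached from almost every point of $\Omega$.
\end{theorem}

This does not say that any given point can be reached. The obstacle, noted in \cite{E}, is that reachable sets can be dense and of lower dimension. Our goal is to show that $\Delta_H$ detects this obstacle too, so that it can be used to test exact controllability between all pairs of points.

For $2\le p\le\infty$, let $M_p$ be the norm of $\Delta_H^{-1}$ on $L^p_\perp(\Omega)$. For $2\le p<\infty$, let $C_p$ be the best constant in the Poincar\'e inequality
\begin{equation}\label{eq:poin}
\|f-\bar f\|_p\le C_p\|Xf\|_p,\qquad Xf=(X_1f,\dots,X_mf),
\end{equation}
where $\bar f$ is the mean of $f$. Both constants may be infinite. If $\lambda$ is the spectral gap, then $M_2=C_2^2=1/\lambda$. We measure the size of the vector fields by
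\[
\|g\|_{C^s}=\max_{0\le l\le s}\ \sup_{|u|\le1}\ \sup_x|D^lg_u(x)|,\qquad
G(\Omega,U)=\inf\big\{\|\chi g\|_{C^d}:\ \chi\in C_c^\infty(U),\ \chi=1\text{ on }\Omega\big\}.
\]

\begin{theorem}\label{thm:main}
\textbf{(Main result: Quantitative invertibility implies exact controllability)}
There is a constant $c_d>0$, depending only on $d$, with the following property. Let $g_1,\dots,g_m$ be smooth on $U$, let $\Omega$ be a domain with $\bar\Omega\subset U$, and put $\Lambda=c_d\,G(\Omega,U)$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $M_p<p/\Lambda^2$ for some $p\in[2,\infty]$. For $p=\infty$ this just says that $\Delta_H$ is invertible on $L^\infty_\perp(\Omega)$.
\item[(b)] $C_p<p/\Lambda$ for some $p\in[2,\infty)$.
\item[(c)] $-\Delta_H$ has no essential spectrum in $[0,\Lambda^2]$.
\end{enumerate}
Then any two points of $\Omega$ are joined by a trajectory of \eqref{eq:sys} that stays in $U$.
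\end{theorem}

Nothing is assumed about the brackets of the $g_i$, their rank, their number, or the boundary of $\Omega$. We do not compute $c_d$. In two respects we ask for more than \cite{E}, where $C^2$ vector fields suffice and trajectories are taken in $\Omega$. We use more derivatives, and we let trajectories leave $\Omega$. Remark \ref{rem:U} shows that $U$ cannot be replaced by $\Omega$ in the theorem.

Taking $\chi$ to be a dilated bump function shows that $G(\Omega,\Rd)\le\|g\|_{C^d}$. The case $p=2$ therefore gives a test that uses exactly the quantity considered in \cite{E}, with a threshold independent of the domain.

\begin{corollary}
\textbf{(Spectral gap as a certificate of exact controllability)}
Let the $g_i$ be smooth on $\Rd$. If the spectral gap on a domain $\Omega$ satisfies $\lambda>c_d^2\|g\|_{C^d}^2$, then any two points of $\Omega$ are joined by a trajectory of \eqref{eq:sys} in $\Rd$.
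\end{corollary}

For instance, small control balls of a bracket generating system with $\|g\|_{C^d}<\infty$ pass this test, by Jerison's Poincar\'e inequality \cite{J}. On large domains the gap can be small, and this is the reason for allowing $p>2$. Once $p$ is free, the tests characterize controllability.

\begin{theorem}\label{thm:iff}
\textbf{(The tests are necessary and sufficient)}
\begin{enumerate}
\item[(A)] Let the $g_i$ be smooth on a nonempty open set $U\subseteq\Rd$. The system is exactly controllable in $U$ if and only if every compact subset of $U$ lies in a domain $\Omega$, with $\bar\Omega\subset U$, that satisfies (b).
\item[(B)] Let the $g_i$ be smooth on a compact connected $d$-dimensional manifold $\M$ without boundary, and define $\Delta_H$ using a smooth positive density. Embed $\M$ in some $\R^n$, extend the $g_i$ smoothly with compact support, and put $\Lambda=c_n\|g\|_{C^d}$. Then the following are equivalent: the system is exactly controllable in $\M$; $\Delta_H$ is invertible on $L^\infty_\perp(\M)$; $M_p<p/\Lambda^2$ for some finite $p\geq2$.
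\end{enumerate}
\end{theorem}

The hypothesis of Theorem \ref{thm:old} already implies $M_p\le p/\lambda$ for every finite $p\ge2$ (see Section \ref{sec:not}). For finite $p$, condition (a) thus strengthens it only by a bound on the constant. Some such bound is needed.

\begin{theorem}\label{thm:ex}
\textbf{(The threshold cannot be removed)}
There are three smooth compactly supported vector fields on $\R^5$ and a domain $\Omega$ such that $\Delta_H$ is invertible on $L^2_\perp(\Omega)$, while the reachable set of every point has Lebesgue measure zero.
\end{theorem}

The proof of Theorem \ref{thm:main} has a geometric part and an operator part.

\subsection{Geometric view}

Let $K_r(y)$ be the set of points reachable from $y$ in time at most $r$ with controls satisfying $|u(t)|\le1$. It lies in the orbit of $y$, which is an immersed submanifold \cite{Su,Ste}. Let $\N(E,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $E$.

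\begin{theorem}\label{thm:growth}
\textbf{(Reachable sets grow at most exponentially)}
There is a constant $\beta=\beta(d)>0$ with the following property. If the $g_i$ are smooth on $\Rd$, the orbit of $y$ has dimension $k$, and $\|g\|_{C^{k+1}}\le1$, then
\[
\N(K_r(y),\varepsilon)\le e^{\beta(r+1)}\varepsilon^{-k}\qquad\text{for all } r\geq 0,\ 0<\varepsilon\le1 .
\]
\end{theorem}

Exponential growth is usually deduced from a doubling property of control balls. Doubling is known under H\"ormander's condition \cite{NSW} and under finite generation conditions on the brackets \cite{Str,MM}, with constants that depend on those conditions. It fails for general smooth vector fields, such as $\partial_1$ and $e^{-1/x_1^2}\partial_2$ in the plane. To our knowledge, Theorem \ref{thm:growth} is new in this generality.

Our proof borrows two ideas. From Fefferman and Phong \cite{FP} we take the induction in which the largest vector field is straightened and one dimension is removed. They characterized subelliptic estimates in terms of control balls, whereas the hypotheses of Theorem \ref{thm:main} involve no gain of derivatives. From Yomdin \cite{Y} we take the idea of subdividing at each time step so that derivative bounds do not accumulate. The additional point is to keep the straightened vector field from one step to the next, and to replace it only when a larger one appears.

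\subsection{Operator view}

Suppose the orbit of $y$ is not open. By Theorem \ref{thm:growth}, most points need a time of order at least $\log(1/\varepsilon)$ to come within $\varepsilon$ of $y$. The minimal time is an observable whose horizontal gradient is bounded by one, and each of (a)--(c) prevents such an observable from deviating this much on a set of volume $\varepsilon^d$. This part adapts classical arguments of Brooks \cite{B}, Gromov and Milman \cite{GM}, and Davies \cite{Da}.

The necessity statements in Theorem \ref{thm:iff} also use standard methods. In particular, necessity in (B) is an instance of the principle that controllability implies mixing in total variation, for which see Shirikyan \cite{Sh} and the references there. Theorem \ref{thm:ex} is obtained by suspending an action with a spectral gap \cite{Dr,LPS}. Horizontal Laplacians of suspensions over closed manifolds are studied by Tate \cite{T}.

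\section{Notation and Background}\label{sec:not}

We write $B(z,r)$ for an open Euclidean ball, $e^{tY}$ for the flow of a vector field $Y$, and $\mu$ for Lebesgue measure on $\Omega$ normalized to have mass one. Norms of functions are taken with respect to $\mu$.

As in \cite{E}, $WH^1(\Omega)$ consists of the $f\in L^2(\Omega)$ whose distributional derivatives $X_if$ lie in $L^2(\Omega)$. The operator $-\Delta_H$ is the nonnegative self-adjoint operator associated with the closed form $\sigma(f,h)=\int Xf\cdot Xh\,d\mu$ on $WH^1(\Omega)$. Inequality \eqref{eq:poin} is required for all $f$ with $f,X_if\in L^p(\Omega)$. The number $M_p$ is the least $M\in[0,\infty]$ such that each $h\in L^p_\perp$ equals $\Delta_Hf$ for some $f\in\mathcal D(\Delta_H)\cap L^p_\perp$ with $\|f\|_p\le M\|h\|_p$. It is infinite if some $h$ has no such preimage.

By Friedrichs' lemma, mollifications of $f\in WH^1(\Omega)$ converge to $f$ locally in $WH^1$. Hence the chain and product rules hold for the $X_i$, and
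\begin{equation}\label{eq:ftc}
f(e^{Tg_i}x)-f(x)=\int_0^T X_if(e^{tg_i}x)\,dt
\end{equation}
for almost every $x$ whose arc stays in $\Omega$. In particular $\sigma$ is a Dirichlet form. The semigroup $P_t=e^{t\Delta_H}$ thus preserves positivity, constants and means, and is a contraction on each $L^p$. If $\lambda>0$, interpolation between $L^2$ and $L^\infty$ gives $\|P_th\|_p\le2e^{-2\lambda t/p}\|h\|_p$ for $h\in L^p_\perp$. Integrating in $t$ gives the bound $M_p\le p/\lambda$ quoted above.

A {\it word} is a finite composition of local flows $e^{tg_i}$. The {\it orbit} of a point is the set of its images under words.

\begin{theorem}\textbf{(\cite{Su,Ste} Orbit theorem)}
The orbits of smooth vector fields $g_i$ partition the state space into connected injectively immersed submanifolds. The tangent space to the orbit at $x$ is spanned by the vectors $(\Psi_*g_i)(x)$, where $\Psi$ ranges over words. Every trajectory of \eqref{eq:sys} stays in one orbit.
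\end{theorem}

We will slice orbits by hyperplanes, so we need a slightly more general notion.

\begin{definition}\textbf{(Leafed set)}
A {\it leafed set} is an open subset $V$ of a Euclidean affine space of dimension at most $d$, partitioned into injectively immersed smooth submanifolds called {\it leaves}. Each leaf has a single dimension but need not be connected. We write $T_w$ for the tangent space at $w$ of the leaf through $w$. A smooth vector field $Y$ on an open subset of $V$ is {\it tangent} if $Y(w)\in T_w$ for all $w$.
\end{definition}

For a family $\F$ of vector fields, an {\it $\F$-curve} is a Lipschitz curve with $\dot\gamma(t)\in\{Y(\gamma(t)):Y\in\F\}$ for almost every $t$.

\begin{lemma}\label{lem:leaf}
If $\F$ consists of tangent vector fields with a common Lipschitz bound, then each $\F$-curve stays in one leaf. The flow of a tangent vector field $Z$ carries $T_w$ onto $T_{e^{tZ}w}$.
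\end{lemma}

\begin{proof}
Let $L$ be a small embedded piece of the leaf through $\gamma(t_0)$. For $t$ near $t_0$, let $q(t)$ be the point of $L$ nearest to $\gamma(t)$. Since $\gamma-q$ is orthogonal to $T_q$, for almost every such $t$ there is $Y\in\F$ with
\[
\Big|\frac{d}{dt}|\gamma-q|^2\Big|=2\big|(\gamma-q)\cdot(Y(\gamma)-Y(q))\big|\le C|\gamma-q|^2 .
\]
By Gronwall's inequality $\gamma(t)\in L$ near $t_0$. The first claim follows because intervals are connected. The same argument shows that the flow of $Z$ agrees on each leaf with the flow of the restriction of $Z$ to that leaf, which gives the second claim.
\end{proof}

If $H$ is an affine hyperplane, let $V_H$ be the interior in $H$ of the set of $w\in V\cap H$ with $T_w\not\subset TH$. By transversality, the intersections of the leaves with $V_H$ make $V_H$ a leafed set. Its tangent spaces are $T_w\cap TH$, so its leaves have one dimension less.

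\section{Proof of the main result}

\subsection{Geometric part}

In this section we prove Theorem \ref{thm:growth}. For the induction to close, we allow the vector fields and the coordinates to change with time. A {\it configuration} is a map $x:\Gamma\to V$ from an arbitrary nonempty set of labels to a leafed set.

\begin{definition}\textbf{(Step)}
Let $s\ge1$ be an integer and let $A\ge1$. A configuration $x':\Gamma\to V'$ follows from $x:\Gamma\to V$ by an {\it $(s,A)$-step} if there are $z_0$ and $0<\rho\le1$ with $x(\Gamma)\subset B(z_0,\rho)$ and $B(z_0,2\rho)\subset V$, and one of the following holds.
\begin{itemize}
\item {\it Map.} $x'=\tau\circ x$, where $\tau$ is a diffeomorphism of $B(z_0,2\rho)$ onto an open subset of $V'$ such that
\[
D\tau(T_w)=T_{\tau(w)},\qquad |(D\tau)^{-1}|\le A,\qquad |D^l\tau|\le A\rho^{1-l}\quad(1\le l\le s+1).
\]
\item {\it Move.} $V'=V$, and there is a family $\F$ of tangent vector fields on $B(z_0,2\rho)$ with
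\[
|D^lY|\le A\rho^{1-l}\qquad(Y\in\F,\ 0\le l\le s),
\]
such that for each $\omega\in\Gamma$ some $\F$-curve $\gamma_\omega:[0,1]\to B(z_0,\rho)$ joins $x(\omega)$ to $x'(\omega)$.
\end{itemize}
\end{definition}

A step remains a step when $\Gamma$ is replaced by a nonempty subset. No relation is imposed between the radii of consecutive steps.

\begin{lemma}\label{lem:chain}
Let $x_0,\dots,x_n$ be configurations on $\Gamma$, each following from the previous one by a $(k+1,A)$-step. Suppose $x_0$ is constant, with value on a leaf of dimension $k$. Then
\[
\N(x_n(\Gamma),\varepsilon)\le C(d,k,A)^n\,\varepsilon^{-k}\qquad(0<\varepsilon\le1).
\]
\end{lemma}

We will prove this by projecting along a tangent vector field. Until the end of its proof, $C$ and $c$ denote positive constants that depend only on $d$, $s$ and $A$, and $\eta=10^{-4}$.

\begin{definition}\textbf{(Guide)}
A {\it guide} is a triple $(Z,z,\delta)$, where $0<\delta\le1$ and $Z$ is a tangent vector field on $B(z,\delta)\subset V$ with
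\[
|Z(z)|=1,\qquad |D^lZ|\le 10^{-2}\delta^{-l}\quad(1\le l\le s).
\]
A hyperplane is {\it admissible} for the guide if it meets $B(z,\eta\delta)$ and its unit normal $\nu$ satisfies $|\nu\cdot Z(z)|\ge1/2$.
\end{definition}

The constant $10^{-2}$ can always be restored by shrinking the radius. Indeed, if $Y$ is tangent on $B(z,r)$, with $r\le1$, $Y(z)\ne0$ and $K\ge1$, then
\begin{equation}\label{eq:reset}
|D^lY|\le K|Y(z)|r^{-l}\ \ (1\le l\le s)\quad\Longrightarrow\quad
\Big(\frac{Y}{|Y(z)|},z,\delta\Big)\text{ is a guide for all }\delta\le\frac{r}{100K}.
\end{equation}

Let $H$ be admissible. On $B(z,\delta)$ we have $|Z|\le1.01$ and $|\nu\cdot Z|\ge0.49$. Thus $H\cap B(z,\delta)\subset V_H$, and a flow line of $Z$ meets $H$ at most once. Moreover, if $t\le1/10$ and $H$ meets $B(z,t\delta)$, then
\begin{equation}\label{eq:arc}
\text{each } w\in B(z,t\delta)\text{ flows along $\pm Z$ to $H$ in time at most $5t\delta$, within } B(z,6t\delta).
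\end{equation}
This defines a projection $\pi_H:B(z,\delta/10)\to V_H$, constant along flow lines. After rescaling to $\delta=1$, differentiation of the flow and the implicit function theorem give
\begin{equation}\label{eq:pi}
|D^l\pi_H|\le C\delta^{1-l}\quad(1\le l\le s),\qquad D\pi_H(T_w)=T_{\pi_H(w)}\cap TH .
\end{equation}
For the second statement, note that $D\pi_H$ differs from the differential of the flow by multiples of $Z$. The inclusion then follows from Lemma \ref{lem:leaf}, and equality holds because the kernel of $D\pi_H$ is spanned by $Z$.

We say that the guide {\it frames} $x$ if $x(\Gamma)\subset B(z,\eta\delta)$. In that case the {\it shadow} of $x$ is the configuration $\pi_\Sigma\circ x$, where $\Sigma=z+Z(z)^\perp$.

\begin{lemma}\label{lem:proj}
Let $s\ge2$, let $(Z,z,\delta)$ frame $x$, and let $H,H'$ be admissible.
\begin{enumerate}
\item[(i)] $\pi_{H'}\circ x$ follows from $\pi_H\circ x$ by an $(s-1,C)$-step.
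\item[(ii)] Let $\F$ be a family of tangent vector fields on $B(z,\delta)$ with $|D^lY|\le201A\,\delta^{1-l}$ for $0\le l\le s$. Suppose each $x(\omega)$ is joined to $x'(\omega)$ by an $\F$-curve $[0,1]\to B(z,\eta\delta)$. Then $\pi_H\circ x'$ follows from $\pi_H\circ x$ by an $(s-1,C)$-step.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the step has center $h\in H\cap B(z,\eta\delta)$ and radius $\hat\rho=\delta/200$. By \eqref{eq:arc}, $\pi_H$ maps $B(z,\eta\delta)$ into $B(h,\hat\rho)$.

For (i), use the restriction of $\pi_{H'}$ to $H\cap B(h,2\hat\rho)$. By \eqref{eq:arc} it takes values in $B(z,\delta/10)$, and $\pi_H$ is a left inverse for it. By \eqref{eq:pi} it is therefore a map of the required kind, and it sends $\pi_H\circ x$ to $\pi_{H'}\circ x$.

For (ii), consider the vector fields on $H\cap B(h,2\hat\rho)$ given by
\[
Y^t(w)=D\pi_H(e^{tZ}w)\,Y(e^{tZ}w),\qquad Y\in\F,\quad |t|\le5\eta\delta .
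\]
By \eqref{eq:pi} they are tangent in $V_H$ and satisfy $|D^lY^t|\le C\delta^{1-l}$ for $0\le l\le s-1$. By \eqref{eq:arc}, each $w\in B(z,\eta\delta)$ equals $e^{tZ}\pi_H(w)$ for some such $t$. Hence $\pi_H$ takes the given curves to curves of this new family, and we have a move.
\end{proof}

The next lemma is the core of the argument. Its constants do not depend on the radius of the guide or on the radius of the step.

\begin{lemma}\label{lem:one}
Let $s\ge2$, let $x$ be framed by a guide, and let $x'$ follow from $x$ by an $(s,A)$-step. Then $\Gamma$ can be divided into at most $C$ parts such that, on each part, $x'$ is framed by a guide and its shadow follows from the shadow of $x$ by at most $C$ steps of type $(s-1,C)$.
\end{lemma}

\begin{proof}
Let $(Z,z,\delta)$ be the guide, and let $z_0,\rho$ be the center and radius of the step. A constant $\theta\in(0,\eta/6]$, depending only on $d,s,A$, will be fixed below.

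{\it Refinement.} Put $\delta_1=\min(\delta/2,\rho)$. The diameter of $x(\Gamma)$ is at most $\min(2\eta\delta,2\rho)\le2\delta_1$. So $\Gamma$ splits into at most $C\theta^{-d}$ parts, each mapped by $x$ into a ball $B(z_1,\theta\delta_1)$ with $z_1\in x(\Gamma)$. On such a part, $(Z/|Z(z_1)|,z_1,\delta_1)$ is a guide that frames $x$. It has the same flow lines as the old guide, and $z_1+Z(z_1)^\perp$ is admissible for the old guide. By Lemma \ref{lem:proj}(i), the shadow changes by one step. After this refinement we may assume that
\begin{equation}\label{eq:ref}
\delta\le\rho,\qquad z\in B(z_0,\rho),\qquad x(\Gamma)\subset B(z,\theta\delta).
\end{equation}

{\it The case of a map.} Since $|(D\tau)^{-1}|\le A$, the set $\tau(B(z,\delta))$ contains $B(\tau(z),\delta/A)$. On this ball $\tau_*Z$ is tangent, and $|\tau_*Z(\tau(z))|\ge1/A$. Since $\delta\le\rho$, we also have $|D^l\tau_*Z|\le C\delta^{-l}$ for $1\le l\le s$. By \eqref{eq:reset}, normalizing $\tau_*Z$ gives a guide $(Z',\tau(z),c\delta)$, where $c\le1/(10A)$ does not depend on $\theta$. We now fix $\theta=\eta c/(6A)$. The new guide then frames $x'=\tau\circ x$.

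Let $\pi$ and $\pi'$ be the projections defining the old and new shadows, and put $\hat\rho=c\delta/(20A)$. The map $\hat\tau=\pi'\circ\tau$ is defined on $\Sigma\cap B(z,2\hat\rho)$. Because $\tau$ matches the flow lines of $Z$ and $Z'$, it has the left inverse $\pi\circ\tau^{-1}$. By \eqref{eq:pi}, $\hat\tau$ satisfies the conditions for an $(s-1,C)$-map of radius $\hat\rho$. By \eqref{eq:arc}, the arc from $x(\omega)$ to $\pi(x(\omega))$ lies in $B(z,6\theta\delta)\subset B(z,\hat\rho)$. Hence $\pi'\circ x'=\hat\tau\circ\pi\circ x$, which settles this case.

{\it The case of a move.} Divide $[0,1]$ into $J=\lceil402A/\eta\rceil$ equal intervals. All intermediate configurations lie in $B(z_0,\rho)$, so we can refine at the start of each interval. Since $J\le C$, it is enough to treat one interval, starting from a configuration $x$ that satisfies \eqref{eq:ref}. Let
\[
v=\sup_{Y\in\F}|Y(z)|\le A\rho,\qquad \delta'=\frac{v}{200A}.
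\]
We first arrange that $\delta\ge\delta'$.

Suppose $\delta<\delta'$, and choose $Y\in\F$ with $|Y(z)|\ge v/2$. For $r=v/A\le\rho$ and $1\le l\le s$ we have $|D^lY|\le Ar^{1-l}\le2|Y(z)|r^{-l}$ on $B(z,r)$. By \eqref{eq:reset}, $Z'=Y/|Y(z)|$ defines a guide at $z$ of radius $\delta'$, and also one of radius $\delta$. Let $\nu$ be the unit vector along the longer of $Z(z)\pm Z'(z)$. Then $|\nu\cdot Z(z)|$ and $|\nu\cdot Z'(z)|$ are at least $1/\sqrt2$, so $H=z+\nu^\perp$ is admissible for both $(Z,z,\delta)$ and $(Z',z,\delta)$. Using primes for the objects attached to $Z'$, we pass from the old shadow to the new one as follows:
\[
\pi_\Sigma\circ x\ \longrightarrow\ \pi_H\circ x=\pi'_H\circ\pi_H\circ x\ \longrightarrow\ \pi'_H\circ x\ \longrightarrow\ \pi'_{\Sigma'}\circ x .
\]
The first and last arrows are steps by Lemma \ref{lem:proj}(i). For the middle arrow, $\pi_H(x(\omega))$ is joined to $x(\omega)$ by a curve of the family $\{tZ:|t|\le\delta\}$ within $B(z,6\theta\delta)\subset B(z,\eta\delta)$. So Lemma \ref{lem:proj}(ii) applies with the guide $(Z',z,\delta)$. Enlarging the radius of this guide to $\delta'$ does not change the shadow.

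We may thus assume that \eqref{eq:ref} holds and that $v\le200A\delta$. On $B(z,\delta)$, every $Y\in\F$ now satisfies
\[
|Y|\le v+A\delta\le201A\delta,\qquad |D^lY|\le A\delta^{1-l}\quad(1\le l\le s).
\]
During a time $1/J$ the curves therefore travel at most $\eta\delta/2$, and remain in $B(z,\eta\delta)$. The same guide frames the configuration at the end of the interval, and Lemma \ref{lem:proj}(ii), applied to $\{Y/J:Y\in\F\}$, shows that the shadow changes by one step.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We use induction on $k$, for all $A$ at once, and put $s=k+1$. There is nothing to prove if every $x_i$ is constant. Otherwise, discard initial steps so that $x_0$ is constant, equal to $z$, and $x_1$ is not. By Lemma \ref{lem:leaf} and the definition of a map, the leaf through $z$ still has dimension $k$. The first step must be a move. One of its vector fields is nonzero at $z$, since otherwise all its curves would be constant by Gronwall's inequality. In particular $k\ge1$, which settles the case $k=0$.

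By \eqref{eq:reset} this vector field gives a guide centered at $z$. The shadow of $x_0$ is constant and lies on a leaf of dimension $k-1$. Apply Lemma \ref{lem:one} to the $n$ steps in turn. We obtain at most $C^n$ parts $\Gamma'$. On each, $x_n$ is framed by a guide $(Z,z',\delta)$, and its shadow $\hat x_n$ follows from the shadow of $x_0$ by at most $Cn$ steps of type $(k,C)$. By the induction hypothesis,
\[
\N(\hat x_n(\Gamma'),\varepsilon)\le C^n\varepsilon^{1-k}.
\]
Each point of $x_n(\Gamma')$ has the form $e^{tZ}w$ with $w\in\hat x_n(\Gamma')$ and $|t|\le5\eta\delta\le1$. On this set the map $(t,w)\mapsto e^{tZ}w$ is Lipschitz with an absolute constant. Hence $\N(x_n(\Gamma'),\varepsilon)\le C\varepsilon^{-1}\N(\hat x_n(\Gamma'),\varepsilon)$. Summing over the parts completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Take $V=\Rd$ with the orbits as leaves, and let $n=\lceil4r\rceil$. Let $\Gamma$ be the set of trajectories on $[0,n/4]$ that start at $y$ and have $|u(t)|\le1$. Put $x_i(\gamma)=\gamma(i/4)$, so that $K_r(y)\subset x_n(\Gamma)$. Tile $\Rd$ by half-open cubes of diameter $1/4$, and group the trajectories according to the cubes containing $x_0,\dots,x_n$. Speeds are at most one, so there are at most $C(d)^n$ groups. Within a group, $x_{i+1}$ follows from $x_i$ by a $(k+1,1)$-move with $\rho=1$ and $\F=\{g_u/4:|u|\le1\}$. Lemma \ref{lem:chain} gives the result, after taking the largest constant over $k\le d$.
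\end{proof}

\subsection{Operator part}

We first use an orbit that is not open to build a family of observables. Put
\[
b=\beta(d)+d+1,\qquad \kappa=bd .
\]

\begin{lemma}\label{lem:obs}
Let the $g_i$ be smooth on $\Rd$ with $\|g\|_{C^d}\le1$, and suppose the orbit of some $y\in\Omega$ is not open. Then for large $r$ there are Borel sets $B_r\subset S_r\subset\Omega$ and a function $F_r:\Omega\to[0,r]$ such that
\[
|XF_r|\le1,\qquad F_r=r\ \text{ on }B_r,\qquad F_r=0\ \text{ outside }S_r ,
\]
and, as $r\to\infty$, $\mu(S_r)\to0$ and $\log\mu(B_r)=-\kappa r+O(1)$.
\end{lemma}

\begin{proof}
Let $\varepsilon=e^{-br}$ and $B_r=B(y,\varepsilon)$. Let $\ell(x)\in[0,\infty]$ be the infimum of the times needed to reach $x$ from $B_r$, along trajectories in $\Rd$ with $|u(t)|\le1$. Each set $\{\ell<t\}$ is a union of diffeomorphic images of $B_r$, and so is open. Put $F_r=(r-\ell)_+$ and $S_r=\Omega\cap\{\ell<r\}$.

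For a unit vector $u$ we have $|F_r(e^{tg_u}x)-F_r(x)|\le|t|$. Dividing by $t$ and passing to the limit in distributions gives $|u\cdot XF_r|\le1$ almost everywhere. A countable dense set of $u$ then gives $|XF_r|\le1$.

By Gronwall's inequality, every point of $S_r$ is within $\varepsilon e^r$ of $K_r(y)$. The orbit of $y$ has dimension $k\le d-1$, so Theorem \ref{thm:growth} yields
\[
\mu(S_r)\le Ce^{\beta r}\varepsilon^{-k}(\varepsilon e^r)^d\le Ce^{(\beta+d)r}\varepsilon=Ce^{-r},
\]
with $C$ independent of $r$. Finally, for large $r$, $\mu(B_r)$ is a constant multiple of $\varepsilon^d=e^{-\kappa r}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Under the hypotheses of Lemma \ref{lem:obs},
\[
M_p\ge\frac{p}{12\kappa^2}\quad(2\le p\le\infty),\qquad C_p\ge\frac p\kappa\quad(2\le p<\infty),\qquad \inf{\rm spec}_{\rm ess}(-\Delta_H)\le\frac{\kappa^2}4 .
\]
\end{lemma}

\begin{proof}
Let $p<\infty$, $a>\kappa/p$ and $h_r=e^{aF_r}-1$. Then $\|h_r\|_p\ge(e^{ar}-1)\mu(B_r)^{1/p}\to\infty$, and $|Xh_r|\le a(h_r+1)$. Since $h_r$ vanishes outside $S_r$, we also have $|\bar h_r|\le\mu(S_r)^{1-1/p}\|h_r\|_p$. Therefore
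\[
\|Xh_r\|_p\le(a+o(1))\|h_r\|_p,\qquad \|h_r-\bar h_r\|_p\ge(1-o(1))\|h_r\|_p .
\]
This gives $C_p\ge1/a$. For $p=2$, the unit vectors $h_r/\|h_r\|_2$ tend weakly to zero because $\mu(S_r)\to0$. Hence the bottom of the essential spectrum is at most $a^2$. Letting $a\downarrow\kappa/p$ proves the last two claims.

For the first claim, let $2\le p\le\infty$ and suppose $M_p<\infty$. Put $T=4M_p$ and $R=T^{-1}\int_0^TP_t\,dt$. If $h=\Delta_Hf$, then $Rh=(P_Tf-f)/T$. So $R$ has norm at most $1/2$ on $L^p_\perp$. Write
\[
E=\Omega\setminus S_r,\qquad v=\mu(B_r),\qquad n=\Big\lceil2+\frac1p\log_2\frac1v\Big\rceil .
\]
For large $r$ we have $\mu(E)\ge1/2$. Applying the bound on $R$ to $1_E-\mu(E)$, we get
\begin{equation}\label{eq:low}
\int_{B_r}R^n1_E\,d\mu\ \ge\ v\mu(E)-2^{-n}v^{1-1/p}\ \ge\ \frac v4 .
\end{equation}

For an upper bound we use Davies' exponential weights \cite{Da}. With $f_t=P_t1_E$ and $t>0$,
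\[
\frac d{dt}\int e^{2\kappa F_r}f_t^2\,d\mu=-2\int e^{2\kappa F_r}\big(|Xf_t|^2+2\kappa f_t\,XF_r\cdot Xf_t\big)d\mu\le2\kappa^2\int e^{2\kappa F_r}f_t^2\,d\mu .
\]
Since $F_r=0$ on $E$, it follows that $\|e^{\kappa F_r}f_t\|_2\le e^{\kappa^2t}$. The operator $R^n$ is an average of operators $P_t$ with $t\le nT$, and $F_r=r$ on $B_r$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:up}
\int_{B_r}R^n1_E\,d\mu\le v^{1/2}e^{-\kappa r+\kappa^2nT}.
\end{equation}
Compare \eqref{eq:low} and \eqref{eq:up}, take logarithms, divide by $r$ and let $r\to\infty$. Since $\log v=-\kappa r+O(1)$, the result is
\[
\frac\kappa2\le\frac{\kappa^3T}{p\log2}.
\]
For $p=\infty$ this is impossible, so $M_\infty=\infty$. For finite $p$ it gives $M_p\ge p\log2/(8\kappa^2)\ge p/(12\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $c_d=4\kappa$. If the $g_i$ all vanish on $\Omega$, none of (a)--(c) holds, so we may assume $G(\Omega,U)>0$. Each of (a)--(c) remains true when $\Lambda$ is slightly increased. Thus the assumed condition holds with $\Lambda=c_d\|\chi g\|_{C^d}$ for some $\chi\in C_c^\infty(U)$ equal to one on $\Omega$.

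Let $\tilde g_i=\chi g_i/\|\chi g\|_{C^d}$, extended by zero to $\Rd$. On $\Omega$ these are a constant multiple of the $g_i$. They therefore satisfy the assumed condition with $\Lambda=4\kappa$. By Lemma \ref{lem:lower}, every point of $\Omega$ has an open orbit under the $\tilde g_i$. As $\Omega$ is connected, it lies in a single orbit. A trajectory of the $\tilde g_i$ that starts in $\Omega$ stays in $\{\chi\ne0\}\subset U$. It is a trajectory of \eqref{eq:sys}, with the control multiplied by $\chi(\gamma(t))/\|\chi g\|_{C^d}$.
\end{proof}

\section{Necessity and sharpness}

\subsection{Open subsets of $\Rd$}

\begin{proof}[Proof of Theorem \ref{thm:iff}(A)]
Sufficiency follows from Theorem \ref{thm:main}, by considering compact sets with two points. Conversely, suppose the system is exactly controllable in $U$, so that $U$ is one orbit. Given a compact $K\subset U$, we construct $\Omega\supset K$ with $\sup_pC_p<\infty$. Then (b) holds for large $p$. In this proof, constants do not depend on $p$ or $f$.

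Fix $x_0\in U$. By the orbit theorem, there are words $\Psi_j$ and indices $i_j$, $1\le j\le d$, such that the vectors $(\Psi_j)_*g_{i_j}(x_0)$ form a basis. For small $a\in\Rd$ define the word
\begin{equation}\label{eq:Phi}
\Phi_a=(\Psi_1e^{a_1g_{i_1}}\Psi_1^{-1})\circ\dots\circ(\Psi_de^{a_dg_{i_d}}\Psi_d^{-1}).
\end{equation}
Then $\Phi_0$ is the identity near $x_0$, and $a\mapsto\Phi_a(x_0)$ has an invertible differential at $0$. Hence there are a closed ball $Q$ around $0$ and an open ball $V$ around $x_0$ such that $\Phi_a(x)$ is defined on $Q\times\bar V$, and $\{\Phi_a(x):a\in Q\}\supset V$ for every $x\in V$. The corresponding trajectories lie in a compact set $K'\subset U$.

For $x\in K\cup K'$, write $x_0=e^{t_lY_l}\cdots e^{t_1Y_1}x$ with $l\geq1$, $t_j\ge0$ and $Y_j\in\{\pm g_i\}$. For $\alpha>0$, define the open sets
\[
N_0=B(x,\alpha),\qquad W_j=\bigcup_{0\le t\le t_j+\alpha}e^{tY_j}N_{j-1},\qquad N_j=\bigcup_{t_j\le t\le t_j+\alpha}e^{tY_j}N_{j-1}.
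\]
Choose $\alpha$ so small that each $W_j$ has compact closure in $U$ and $N_l\subset V$. Cover $K\cup K'$ by finitely many of the sets $N_0$, and let $\Omega$ be the union of all the associated $W_j$.

Suppose the trajectories of a word $\Phi$ starting in a Borel set $E$ stay in $\Omega$. By \eqref{eq:ftc}, Minkowski's inequality and a change of variables,
\begin{equation}\label{eq:word}
\|f\circ\Phi-f\|_{L^p(E)}\le C\|Xf\|_p ,
\end{equation}
where $C$ depends only on the total duration of $\Phi$ and on $\max_i\sup_\Omega|{\rm div}\,g_i|$. By the area formula and \eqref{eq:word},
\[
\int_V\int_V|f(x')-f(x)|^p\,dx'dx\le C\int_Q\int_V|f(\Phi_ax)-f(x)|^p\,dx\,da\le C^p\|Xf\|_p^p .
\]
Thus $\|f-f_V\|_{L^p(V)}\le C\|Xf\|_p$, where $f_V$ is the mean of $f$ over $V$.

Each point of $W_j$ is sent into $N_j$, along an arc in $W_j$, by one of the finitely many maps $e^{n\alpha Y_j}$ with $n$ an integer in $[0,t_j/\alpha+1]$. So \eqref{eq:word} also gives
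\[
\|f-f_V\|_{L^p(W_j)}\le C\|f-f_V\|_{L^p(N_j)}+C\|Xf\|_p .
\]
Since $N_l\subset V$ and $N_{j-1}\subset W_j$, downward induction on $j$ gives $\|f-f_V\|_p\le C\|Xf\|_p$ on $\Omega$. Hence $\sup_pC_p<\infty$. Applying the inequality to the indicator function of a component shows that $\Omega$ is connected.
\end{proof}

\subsection{Compact manifolds without boundary}

We use two standard facts about Stratonovich equations with smooth coefficients on a compact manifold. First, solutions have a version that is smooth in the initial point and in finitely many parameters, and the derivatives solve the differentiated equations \cite{Ku}. Second, by the support theorem \cite{SV}, on a bounded time interval the solution stays as close as we like, with positive probability, to the solution of the same equation without noise. After a cutoff, the second fact also applies to the solution together with its first derivatives.

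\begin{proof}[Proof of Theorem \ref{thm:iff}(B)]
Let $\mu$ be the normalized density. Every Euclidean ball of radius $t$ in $\R^n$ has $\mu$-measure at most $Ct^d$, and small balls centered on $\M$ have measure at least $ct^d$. Orbits of points of $\M$ lie in $\M$, and have dimension at most $d-1$ if they are not open in $\M$. So the proofs of Lemmas \ref{lem:obs} and \ref{lem:lower} apply to $\Omega=\M$, using Theorem \ref{thm:growth} in $\R^n$. They give $\kappa=(\beta(n)+d+1)d\le c_n/4$. As before, each of the two conditions on $\Delta_H$ implies exact controllability.

Conversely, assume exact controllability. We show that $\sup_{2\le p\le\infty}M_p<\infty$, which implies both conditions. With $b_i={\rm div}_\mu\,g_i$ we have $\Delta_H=\sum_i(X_i^2+b_iX_i)$. Hence $P_t$ is given by the Feller transition kernel $P_t(x,\cdot)$ of
\[
d\xi=\sum_{i=1}^m\sqrt2\,g_i(\xi)\circ dW^i+\sum_{i=1}^mb_i(\xi)g_i(\xi)\,dt .
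\]
For a smooth control $u$, let $\xi^{x,u}$ be the solution at time one, starting from $x$, of the equation with $u_i(t)$ in place of $b_i(\xi)$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gir}
\mathbb P(\xi^{x,u}\in E)^2\le C\,P_1(x,E)
\end{equation}
for Borel sets $E$, where $C$ depends only on bounds for $u$ and the $b_i$.

Fix $x_0\in\M$ and a closed ball $Q$ around $0\in\Rd$. The word $\Phi_a$ in \eqref{eq:Phi} is the time one map of a smooth control $u^a$ that is affine in $a$. By the two facts above, with positive probability the map $a\mapsto\xi^{x_0,u^a}$ has an invertible differential at $0$. On this event, the inverse function theorem provides an open neighborhood $N$ of $x_0$, a nonempty open set $V$ and a number $J$ with the following property: for every $x\in N$, the map $Q\ni a\mapsto\xi^{x,u^a}$ has Jacobian at most $J$ and its image contains $V$. We can take $N,V,J$ from fixed countable lists, so a single choice works with positive probability. By the area formula,
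\[
\int_Q\mathbb P(\xi^{x,u^a}\in E)\,da\ge c\,\mu(E\cap V)\qquad(x\in N).
\]
By \eqref{eq:gir}, $P_1(x,E)\ge c\,\mu(E\cap V)^2$ for $x\in N$.

Every $x\in\M$ can be steered to $x_0$ by a smooth control. So $P_1(x,N)>0$, by the support theorem and \eqref{eq:gir}. This function of $x$ is lower semicontinuous, and hence has a positive minimum. Consequently
\[
P_2(x,E)\ge c\,\mu(E\cap V)^2\qquad(x\in\M).
\]
Either $E$ or its complement contains at least half of $V$ in measure. Thus $|P_2(x,E)-P_2(x',E)|\le1-c'$ for all $x,x',E$, with $c'>0$, and $P_2$ contracts the oscillation of bounded functions by the factor $1-c'$. This gives $\|P_th-\bar h\|_p\le Ce^{-ct}\|h\|_p$ for $p=\infty$. By symmetry and interpolation, the same bound holds for all $p$. For $h\in L^p_\perp$, the function $f=-\int_0^\infty P_th\,dt$ solves $\Delta_Hf=h$, and so $M_p\le C/c$.
\end{proof}

\subsection{A spectral gap without exact controllability}

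\begin{proof}[Proof of Theorem \ref{thm:ex}]
By \cite{Dr,LPS}, there are rotations $R_1,\dots,R_n\in SO(3)$ such that
\begin{equation}\label{eq:rot}
\|\phi-\bar\phi\|_{L^2(S^2)}\le C\sum_{j=1}^n\|\phi\circ R_j-\phi\|_{L^2(S^2)}\qquad\text{for all }\phi\in L^2(S^2).
\end{equation}
Put $R_0=I$ and write $R_j=e^{A_j}$ with $A_j$ skew-symmetric. Let $D\subset\R^2$ be the ladder formed by the two bars and the $n+1$ rungs
\[
D_-=(-2,-1)\times(0,2n+1),\quad D_+=(1,2)\times(0,2n+1),\quad D_j=(-2,2)\times(2j,2j+1),
\]
where $0\le j\le n$. Let $\mathcal S=\{w\in\R^3:1<|w|<2\}$ and $\Omega=D\times\mathcal S$. Choose $\psi\in C_c^\infty(-\frac12,\frac12)$ with integral one, and a smooth skew-symmetric matrix function $A(x_2)$ equal to $A_j$ on $(2j-\frac14,2j+\frac54)$. Define
\[
g_1=\partial_{x_1}+\psi(x_1)\,(A(x_2)w)\cdot\nabla_w,\qquad g_2=\partial_{x_2},\qquad g_3=w\cdot\nabla_w .
\]
On the $\frac14$-neighborhood of $\Omega$ we have $\psi(x_1)A'(x_2)=0$, so these vector fields commute and are linearly independent there. Multiply them by a cutoff that is compactly supported in this neighborhood and equals one on $\Omega$. By Frobenius' theorem, every orbit then has dimension at most three, and hence measure zero.

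It remains to prove \eqref{eq:poin} for $p=2$. Let $f\in WH^1(\Omega)$. We call two functions {\it close} on a set if their $L^2$ distance there is at most $C\|Xf\|_2$, with $C$ independent of $f$. Write $w=\varrho\vartheta$ with $\vartheta\in S^2$.

On $D_\pm\times\mathcal S$ the vector fields are $\partial_{x_1}$, $\partial_{x_2}$ and $\varrho\partial_\varrho$. By the Poincar\'e inequality on a box in the variables $(x_1,x_2,\varrho)$, $f$ is close there to a function $\phi_\pm(\vartheta)$. On $D_j\times\mathcal S$, the volume preserving substitution $w=\exp\big(A_j\int_{-\infty}^{x_1}\psi\big)w'$ brings the vector fields to the same form. So $f$ is close there to a function $\phi_j(\vartheta')$, where $\vartheta'=w'/|w'|$.

We have $\vartheta=\vartheta'$ over $D_j\cap D_-$, and $\vartheta=R_j\vartheta'$ over $D_j\cap D_+$. Hence $\phi_-$, $\phi_j$ and $\phi_+\circ R_j$ are close on $S^2$ for each $j$. Comparing with $j=0$, we find that $\phi_+\circ R_j$ is close to $\phi_+$. By \eqref{eq:rot}, $\phi_+$ is close to a constant. Then $\phi_-$ and all the $\phi_j$ are close to the same constant, and so is $f$ on $\Omega$.
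\end{proof}

\begin{remark}
\textbf{(The order of growth in $p$)}
In this example, Theorem \ref{thm:main} and the bound of Section \ref{sec:not} give $p/\Lambda^2\le M_p\le p/\lambda$ for every finite $p\geq2$. So the factor $p$ in condition (a) cannot be replaced by any function that grows faster than linearly.
\end{remark}

\begin{remark}\label{rem:U}
\textbf{(Trajectories may have to leave $\Omega$)}
On $(-2,2)^2$ take $g_1=\partial_{x_1}$ and $g_2=a(x_1)\partial_{x_2}$, where $a$ is smooth, vanishes on $[-1,1]$ and equals one on $[\frac32,2]$. The Euclidean Poincar\'e inequality on $(\frac32,2)\times(-2,2)$ and integration along horizontal lines give $\sup_pC_p<\infty$. Let $\Omega$ be the square with the two points $(\pm\frac12,0)$ removed. The Sobolev spaces do not change, because $g_2$ vanishes near these points and almost every horizontal line misses them. So (b) holds for large $p$. However, a trajectory that starts at the origin and stays in $\Omega$ never leaves the segment between the two points.
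\end{remark}

\end{document}
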